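# Lower Bounds for Unregularized Online Learning with Star-Convex Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei, Shi and Guo proved that online gradient descent with a smooth convex loss converges in expectation if $\sum_t\eta_t=\infty$ and $\eta_t\sum_{k\le t}\eta_k^2\to0$. They also obtained the last-iterate rate $T^{-1/3}$, up to logarithms. Their convergence proof remains valid when the risk is only star-convex. We show that in this class, for nonincreasing step sizes, their condition is also necessary for uniform convergence and the rate $T^{-1/3}$ is optimal. Both facts follow from one formula for the worst-case error, which is sharp up to constants for every such schedule. For $\alpha$-Hölder gradients the optimal rate is $T^{-\alpha/(1+2\alpha)}$. The lower bound is attained in dimension four, with one independent random sign as additive noise. For smooth losses it is attained, up to logarithms, by the kernel algorithm itself. In particular, for $\eta_t=t^{-\theta}$ with $\theta<1/3$, one fixed kernel problem has unbounded expected excess risk.

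## 1 Introduction

Online gradient descent learns from independent, identically distributed examples $z_t=(x_t,y_t)$. Given a loss $\phi$, a Mercer kernel $K$ and step sizes $\eta_t$, it starts from $f_1=0$ and sets
$$f_{t+1}=f_t-\eta_t\phi'(y_t,f_t(x_t))K_{x_t}.\tag{1.1}$$
The aim is to minimize the risk $\mathcal E(f)=\mathbb E\,\phi(y,f(x))$. For convex losses with an $\alpha$-Hölder derivative, Lei, Shi and Guo [12] proved convergence in expectation when
$$\sum_{t=1}^\infty\eta_t=\infty\quad\text{and}\quad\lim_{t\to\infty}\eta_t^\alpha\sum_{k=1}^t\eta_k^2=0.\tag{1.2}$$
They also gave the last-iterate rate $T^{-\alpha/(2+\alpha)}$, with high probability and up to logarithms. Their necessary condition concerns only the first half of (1.2).

For convex risks the rate has since been improved to $T^{-1/2}$ [13], using convexity between different iterates. The proof of (1.2) needs less. Apart from smoothness and a moment bound, it uses convexity only between an iterate and the minimizer. It therefore covers *star-convex* risks [15], a standard nonconvex class in which a randomly chosen iterate attains the rate $T^{-1/2}$. This raises three questions. Is the second half of (1.2) a real restriction in this class? Is the last iterate really slower than a random one? What is the correct dependence on $\alpha$?

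We answer all three. For $\alpha=1$ the condition and the rate exponent of [12] are exactly right. For $\alpha<1$ both can be improved, and we determine by how much. Our examples contain a ratchet, which uses the noise to carry the iterate uphill, and a timer, which starts the ratchet shortly before time $T$.

Section 2 states the results, Section 3 compares them with earlier work, and Section 4 contains the proofs.

## 2 Main Results

We consider the iteration
$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\nabla\Phi(f_t,z_t)$$
in a separable Hilbert space, where $\mathcal E=\mathbb E\,\Phi(\cdot,z)$ and $\nabla\mathcal E=\mathbb E\,\nabla\Phi(\cdot,z)$. Algorithm (1.1) is the case $\Phi(f,z)=\phi(y,f(x))$.

**Assumption 1.** Let $\alpha\in(0,1]$ and $L\ge1$. The risk has a minimizer $f_H$ with $\|f_H\|\le L$, and for all $f,\tilde f$:

- (a) $\|\nabla\mathcal E(f)-\nabla\mathcal E(\tilde f)\|\le L\|f-\tilde f\|^\alpha$;
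- (b) $\mathbb E\|\nabla\Phi(f,z)\|^2\le L\big(1+\mathcal E(f)-\mathcal E(f_H)\big)$;
- (c) $\mathcal E(f)-\mathcal E(f_H)\le\langle\nabla\mathcal E(f),f-f_H\rangle$.

Condition (c) is star-convexity. Every problem in [12] satisfies Assumption 1 for some $L$; condition (b) is Lemma 10 there.

Throughout, $0<\eta_t\le1/L$. We write $\hat A_t=\mathcal E(f_t)-\mathcal E(f_H)$, $A_t=\mathbb E\hat A_t$, and
$$\gamma=\frac{\alpha}{1+\alpha},\qquad S_{s,t}=\sum_{k=s}^t\eta_k,\qquad R_T^2=1+\sum_{k=1}^T\eta_k^2.$$

### 2.1 Worst-case error of the last iterate

The error is governed by
$$\Psi_T=\min_{1\le t\le T}\Big\{\frac{R_T^2}{S_{t,T}}+R_T\,\eta_t^{\gamma}\Big\}.\tag{2.1}$$

**Theorem 1.** *If Assumption 1 holds and the step sizes are nonincreasing, then $A_{T+1}\le C(\Psi_T+\Psi_T^2)$, where $C$ depends only on $L$.*

**Theorem 2.** *For each $\alpha\in(0,1]$ there is $c>0$ with the following property. Let $1\ge\eta_1\ge\dots\ge\eta_T>0$ and $S_{1,T}\ge1$. Then some problem on $\mathbb R^4$ satisfies Assumption 1 with $L=1$ and*
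$$\Pr\{\hat A_{T+1}\ge c\Psi_T\}\ge c.$$
*In this problem $\|\nabla\Phi\|\le1$, and $\nabla\Phi-\nabla\mathcal E$ is a fixed vector multiplied by a uniform random sign.*

Thus the worst-case value of $A_{T+1}$ has order $\Psi_T$ whenever $\Psi_T\le1$. Since the lower bound has constant probability, it also limits high-probability guarantees.

### 2.2 Convergence conditions and optimal rates

**Corollary 3.** *Fix $\alpha$ and $L$.*

*(a) We have $A_t\to0$, uniformly over problems satisfying Assumption 1, if*
$$\sum_{t=1}^\infty\eta_t=\infty\quad\text{and}\quad\lim_{t\to\infty}\eta_t^{\frac{2\alpha}{1+\alpha}}\sum_{k=1}^t\eta_k^2=0.\tag{2.2}$$

*(b) For nonincreasing step sizes, (2.2) is also necessary for this conclusion.*

*(c) If the step sizes are nonincreasing and the second expression in (2.2) is unbounded, then one fixed problem satisfying Assumption 1 has $\sup_tA_t=\infty$.*

Condition (2.2) equals (1.2) for $\alpha=1$ and is strictly weaker for $\alpha<1$.

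**Corollary 4.** *Among nonincreasing schedules, including those depending on $T$, the smallest worst-case value of $A_{T+1}$ has order $T^{-\alpha/(1+2\alpha)}$.*

**Remark 1.** Let $\eta_t=\eta_1t^{-\theta}$ with $\theta\in(0,1)$. The choice $t=\lceil T/2\rceil$ minimizes both terms of (2.1) up to constants, which gives the following orders.

| Range of $\theta$ | $\Psi_T$ | Case $\alpha=1$ |
|---|---|---|
| $\theta<\frac12$ | $T^{1/2-(1+\gamma)\theta}$ | $T^{(1-3\theta)/2}$ |
| $\theta=\frac12$ | $T^{-\gamma/2}\sqrt{\log T}$ | $T^{-1/4}\sqrt{\log T}$ |
| $\frac12<\theta\le\frac1{1+\gamma}$ | $T^{-\gamma\theta}$ | $T^{-\theta/2}$ |
| $\theta>\frac1{1+\gamma}$ | $T^{\theta-1}$ | $T^{\theta-1}$ |

The threshold $\frac1{2+\alpha}$ of [12] can therefore be lowered to $\frac{1+\alpha}{2+4\alpha}$, and no further.

### 2.3 Lower bounds for the kernel algorithm

In (1.1), each sample loss depends on only one linear functional of $f$. For smooth losses this restriction gains at most logarithmic factors.

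**Theorem 5.** *Let $\alpha=1$ and let the step sizes be as in Theorem 2. For the linear kernel on the unit ball of $\mathbb R^4$, there are a distribution and a real-valued loss with $|\phi'|,|\phi''|\le1$ such that Assumption 1 holds with $L=1$ and (1.1) satisfies*
$$\Pr\Big\{\hat A_{T+1}\ge\frac{c\,\Psi_T}{\log^5(3T)}\Big\}\ge c,$$
*where $c>0$ is an absolute constant.*

**Corollary 6.** *Let $\alpha=1$ and let $\eta_t\le1$ be nonincreasing and nonsummable. There is one kernel problem, with $K(x,x)\le1$ and $|\phi'|,|\phi''|\le1$, that satisfies Assumption 1 and*
$$\limsup_{T\to\infty}\frac{A_{T+1}\log^6T}{\Psi_T}=\infty.$$
*In particular, $A_T$ is not $O(T^{-1/3-\epsilon})$ for any $\epsilon>0$. If $\eta_t=\eta_1t^{-\theta}$ with $0<\theta<1/3$, then $A_T$ is unbounded.*

**Remark 2.** The examples are nonconvex, which is unavoidable by [13]. The loss in Theorem 5 is not required to be nonnegative. We do not treat lower bounds for nonmonotone schedules. When the second expression in (2.2) is bounded but does not vanish, we prove only that convergence is not uniform.

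## 3 Discussions

### 3.1 Related work on upper bounds

For $\alpha=1$, the exponents in Remark 1 go back to upper bounds of Moulines and Bach [14] for convex risks. Hölder-smooth losses were studied by Ying and Zhou [18] and then in [12]. Comparing an iterate with earlier iterates, as Shamir and Zhang did [17], gives faster convex rates. Liu and Zhou [13] obtained $T^{-1/2}$ with linearly decaying steps. Grimmer and Shen [8] found the exact smooth convex worst case for all short-step schedules. Corollary 4 shows that these improvements do not extend to star-convex risks.

For the larger quasar-convex class, rates of order $T^{-1/2}$ are known for the best or a randomly chosen iterate [7, 9]. Inequality (4.1) below gives this in our setting. The gap between the last iterate and a random iterate is therefore polynomial.

### 3.2 Related work on lower bounds

The last-iterate penalties for nonsmooth convex problems in [10, 11] are logarithmic. Ou, Paudice and Wang [16] proved that $1/3$ is the optimal *almost sure* exponent for smooth convex problems with noise of finite variance. Their bound comes from rare large shocks and does not hold in expectation. Ours holds in expectation, with bounded noise. Drori and Shamir [6] gave lower bounds on gradient norms for general nonconvex objectives. We know of no published result on the necessity of the second half of (1.2), or of a formula such as (2.1).

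### 3.3 Related techniques

Our upper bound follows the plan of [12]: find a good iterate using distances, then bound the later increase of the risk. For the second part we use the Moreau envelope, as in [4, 16], and treat Hölder smoothness as approximate smoothness, as in [5]. Transport by switching between shifted sawtooth potentials is known in physics [3]. Chaudhari and Soatto [2] observed that anisotropic gradient noise can produce circulating currents. The Fourier sampling in Section 4.2 is Barron's [1]. The work here is to place a ratchet inside a star-convex function, drive it with the algorithm's own noise, and time it.

## 4 Proofs

### 4.1 Proofs for upper bounds

Conditions (b) and (c) give
$$\mathbb E\|f_{k+1}-f_H\|^2\le\mathbb E\|f_k-f_H\|^2-2\eta_kA_k+L\eta_k^2(1+A_k).$$
Since $L\eta_k\le1$, summation yields
$$\mathbb E\|f_{t+1}-f_H\|^2+\sum_{k\le t}\eta_kA_k\le L^2R_t^2.\tag{4.1}$$

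**Proposition 7.** *Let Assumption 1 hold, let $t\le T$, and put $\eta=\max_{t\le k\le T}\eta_k$. Then, with $C$ depending only on $L$,*
$$A_{T+1}\le C\Big(\frac{R_T^2}{S_{t,T}}+\eta^{2\gamma}\big(S_{t,T}+R_T^2\big)\Big).$$

*Proof.* Put $F=\mathcal E-\mathcal E(f_H)$ and $\tau=\eta^{1-2\gamma}/(8L)$. Considering whether $s^{1+\alpha}\le\eta$ shows that $Ls^{1+\alpha}\le s^2/(8\tau)+L\eta$ for $s\ge0$. Hence (a) implies
$$|F(h)-F(f)-\langle\nabla F(f),h-f\rangle|\le\frac{\|h-f\|^2}{8\tau}+L\eta.\tag{4.2}$$
Let $Q(f,h)=F(h)+\|f-h\|^2/(2\tau)$ and $F_\tau(f)=\inf_hQ(f,h)$. Expand $F(f)$ and $F(2h-f)\ge0$ about $h$ using (4.2), and add. This proves the second inequality in
$$F_\tau\le F\le2F_\tau+2L\eta.\tag{4.3}$$

Conditionally on $f_k=f$, for every $h$,
$$\mathbb EF_\tau(f_{k+1})\le Q(f,h)+\frac{\eta_k}\tau\langle\nabla F(f),h-f\rangle+\frac{L\eta_k^2}{2\tau}(1+F(f)).$$
By (4.2), the inner product is at most $Q(f,h)-F(f)+L\eta$. Let $Q(f,h)$ decrease to $F_\tau(f)\le F(f)$ and take expectations:
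$$\mathbb EF_\tau(f_{k+1})\le\mathbb EF_\tau(f_k)+16L^2\eta^{2\gamma}\eta_k(1+A_k).$$
By (4.1), some $s\in[t,T]$ has $A_s\le L^2R_T^2/S_{t,T}$. Sum from $s$ to $T$, and use (4.1), (4.3) and $\eta\le\eta^{2\gamma}$. ∎

*Proof of Theorem 1.* Let $t$ attain the minimum in (2.1). If $S_{t,T}\le R_T\eta_t^{-\gamma}$, apply Proposition 7 at $t$. Otherwise apply it at the largest $t'\ge t$ with $S_{t',T}\ge R_T\eta_t^{-\gamma}$. This index satisfies $S_{t',T}\le2R_T\eta_t^{-\gamma}$. ∎

### 4.2 Construction of the examples

We prove Theorems 2 and 5 together, using two models.

- **Model A** has additive noise $\xi_t=\pm\frac13$, with equal probabilities.
- **Model B** is the kernel model, with $\alpha=1$ and a parameter $\mu\in(0,1]$. Put $q=\mu/9$. Here $\xi_t=\pm\frac13$ with probability $q/2$ each, and $\xi_t=0$ otherwise. With probability $1-\mu$ the sample is *idle*, meaning that its loss is zero.

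Constants $c,C$ may depend on $\alpha$ and $\mu$, but never on $T$ or the schedule. Put
$$\sigma^2=\mathbb E\xi_t^2,\qquad R=R_T,\qquad d=\frac{\sigma R}6,\qquad X_t=\frac1d\Big(\sigma-\sum_{k<t}\eta_k\xi_k\Big).$$

**Lemma 8.** *There are constants $\pi_0,c_0\in(0,1)$ and $\bar r\ge4$ with the following property. Let $t_*\le T+1$ be the least $t$ with $S_{t,T}\le c_0S_{1,T}$. With probability at least $5\pi_0$,*
$$X_{T+1}\ge3,\qquad\min_{t_*\le t\le T+1}X_t\ge2,\qquad\max_{t\le T+1}|X_t|\le\bar r-1.$$

The proof is in Appendix A.

**Scales.** We will choose constants $m,B,B',\lambda,c_1,\Lambda,\Gamma,M_0$, in this order. The constants $\lambda,c_1$ are small and the others are large. Put $M=M_0$ in Model A and $M=M_0\log^5(3T)$ in Model B. Suppose that $t_0\le t_1\le T$ and $\eta>0$ satisfy
$$\eta\le\eta_t\le2\eta\ \text{ for }t\in[t_0,t_1],\qquad S_{t_0,t_1}\ge\Gamma MR\eta^{-\gamma},\qquad S_{t_0,T}\le\tfrac12c_0S_{1,T}.\tag{4.4}$$
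Define a length, a slope, a time unit and rescaled steps by
$$\ell=\lambda\eta^{1-\gamma},\qquad g=\frac{\lambda\eta^\gamma}M,\qquad\tau=\frac\ell g,\qquad h_t=\frac{\eta_t}\tau,$$
where $\lambda=\sigma c_0/(120\bar r)$. The *duration* of a set of steps is the sum of their $h_t$. We have $h_t\le2/M$ for $t\ge t_0$. In Model B we have $h_t\le1/M$ for all $t$.

Let $\Delta$ be the duration of $[t_0,t_1]$, and put
$$\Theta=\frac{S_{1,t_0-1}}\tau+\frac\Delta4,\qquad\beta=\frac\sigma{\ell\Theta},\qquad N=\Big\lfloor\frac{c_1R^2}{g\ell S_{t_0,T}}\Big\rfloor.$$
Monotonicity gives $\eta S_{1,t_1}\le R^2$, and (4.4) gives $S_{t_0,T}\le S_{1,t_0-1}$. Also $g\ell=\lambda^2\eta/M$ and $\ell\le1$. For large $\Gamma$, these facts imply
$$\Delta\ge\frac{\Gamma\lambda R}\ell,\qquad1\le\frac1\beta\le\frac{R^2}{\sigma\ell^2},\qquad\lfloor c_1M\rfloor\le N\le\frac d\ell.\tag{4.5}$$
In particular, $N$ is large when $M_0$ is large.

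**The risk.** Fix the following functions of one variable.

- $p$ is smooth and convex, with $p(s)=0$ for $s\le0$ and $p(s)=s-\frac12$ for $s\ge1$. Put $P(s)=p(s-1)+p(-s-1)$.
- $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $[-3,3]$.
- $W\ge0$ is smooth and $4$-periodic, with $W'=-3$ on $[0,3]$.
- $\psi$ is nonincreasing and has a Lipschitz second derivative. Its derivative equals $-(s+2)^2$ on $[-2,0]$, is at most $-4$ on $[0,12]$, and vanishes outside $[-2,13]$.

With $m\ge2$ even, set
$$a(r)=r^m\chi(r/\bar r),\qquad b(v)=p(v-3)\chi(v/N),$$
$$\zeta(u)=p'(u)\chi(u/N),\qquad\nu(v)=p'(v-3)\,p'(N+1-v),$$
$$G(u,v)=1+b(v)+\nu(v)\big[\zeta(u)W(v)+(1-\zeta(u))W(v+2)\big].$$
Then $1\le G\le CN$, and $G=1$ for $v\le3$. The first two derivatives of $G$ are bounded independently of $N$. Choose a constant $B\ge2+\sup|a\,\partial_vG|$, and define
$$\begin{aligned}U(r,u,v,w)={}&a(r)G(u,v)+P(u)+P(v)+\beta p(-w)+Bp(w-v-4)\\&+B\big[\psi(w)-2\psi(w-15r)+\psi(w-30r)\big]\\&+B'\big[\sqrt{1+r^2}-1+NP(r/\bar r)+NP(v/N)\big].\end{aligned}$$
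The risk on $\mathbb R^4$ is
$$\mathcal E(f)=g\ell\,U(r,u,v,w),\qquad f-f_H=(dr,\ell u,\ell v,\ell w).$$
We choose $f_H$ so that $f_1=0$ has coordinates $(r,u,v,w)=(\sigma/d,0,0,-2-\beta\Theta)$. Then $\|f_H\|^2\le5\sigma^2\le1$.

Each coordinate has its own role. The coordinate $r$ follows the random walk $X_t$, and the fast growth of $a(r)$ makes the risk star-convex. The coordinate $u$ fluctuates and switches between two sawtooth potentials. These carry $v$ up a ramp. The timer $w$ advances slowly, falls down the slope of $\psi$, and pushes $v$ onto the first tooth.

**Lemma 9.** *For suitable $m$ and $B'$, the risk is minimized at $f_H$, satisfies (c), and obeys $\mathcal E(f)-\mathcal E(f_H)\ge g\ell P(v)$. Moreover, $\|\nabla\mathcal E\|\le Cg$, and $\nabla\mathcal E$ has $\alpha$-Hölder constant at most $C/M$.*

*Proof.* Write $\mathcal DV(s)=\langle s,\nabla V(s)\rangle-V(s)$. This operator commutes with linear substitutions. It is nonnegative on convex functions that vanish at the origin. Only two terms of $U$ are not of this kind.

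First consider $aG$. If $|r|\le2\bar r$ and $|v|\le2N$, then
$$\mathcal D(aG)=r^m\big[(m-1)G+u\,\partial_uG+v\,\partial_vG\big].$$
The derivatives vanish for $v\le3$. For $3\le v\le2N$ we have $|u\partial_uG|+|v\partial_vG|\le Cv$ and $G\ge1+p(v-3)\ge cv$, with absolute constants. So the expression is nonnegative for large $m$. Outside this region, $|\mathcal D(aG)|\le CN$. Since $\mathcal DP(s)=\frac32$ for $|s|\ge2$, the last two terms of $U$ compensate when $B'$ is large.

Next, $\mathcal D$ maps the second difference of $\psi$ to the same second difference of $s\psi'(s)-\psi(s)$. This function is bounded and has a Lipschitz derivative. Its second difference is therefore at most $C\min\{r^2,1\}$ in absolute value. For large $B'$ this is compensated by
$$\mathcal D\big(\sqrt{1+r^2}-1\big)=1-(1+r^2)^{-1/2}.$$

Hence $V=U-P(v)$ satisfies $\mathcal DV\ge0$, and so does $U$. For each $s$, the function $t\mapsto V(ts)/t$ is nondecreasing on $(0,\infty)$. Since $V(0)=0$ and $\nabla V(0)=0$, we get $V\ge0$. This proves the first three claims.

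Finally, $|\partial_rU|,|\partial_r^2U|\le CN$, and all other first and second derivatives of $U$ are bounded by $C$. As $N\ell\le d$, we obtain $\|\nabla\mathcal E\|\le Cg$ and $\|\nabla^2\mathcal E\|\le Cg/\ell$. The Hölder constant is thus at most $Cg\ell^{-\alpha}\le C/M$. ∎

**The samples.** Let $\mathbf n=(1,\lambda/\sqrt M,0,0)$. In Model A, take $\Phi(f,\xi)=\mathcal E(f)+\xi\langle\mathbf n,f\rangle$.

Model B needs *ridge functions*, that is, functions $f\mapsto\varphi(\langle x,f\rangle)$ with $\|x\|=1$. The function $\mathcal E-g\ell\,aG$ is a sum of seven of them. They depend respectively on
$$r,\quad u,\quad v,\quad w,\quad w-v,\quad w-15r,\quad w-30r,$$
and satisfy $|\varphi'|\le Cg$ and $|\varphi''|\le C/M$. The next lemma, proved in Appendix A, handles the remaining term.

**Lemma 10.** *In Model B, $g\ell\,aG$ is the expectation of a random ridge function that does not depend on $w$ and satisfies $|\varphi'|\le Cg\log^2(3T)$ and $|\varphi''|\le C\log^2(3T)/M$.*

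Select each of these eight pieces with probability $q$, and divide it by $q$. With a further probability $q$, select $\pm\frac13\langle\mathbf n,f\rangle$ with a random sign; this defines $\xi_t$. Otherwise the sample is idle. Use the direction $x$ as the input. Let the label $y$ be a Borel encoding of the parameters of $\varphi$, and put $\phi(y,\cdot)=\varphi-\varphi(0)$. The iteration is now (1.1), and its risk is $\mathcal E$ up to an additive constant.

For large $M_0$, we have $|\phi'|,|\phi''|\le1$ in Model B. Both models then satisfy $\|\nabla\Phi\|\le1$ and Assumption 1 with $L=1$.

**The recursion.** In both models,
$$\begin{aligned}r_{t+1}&=r_t-\frac{\eta_tg\ell}{d^2}\partial_rU-\frac{\eta_t\xi_t}d+e_t',\\(u,v,w)_{t+1}&=(u,v,w)_t-h_t\nabla_{u,v,w}U-\Big(\sqrt{h_t\eta_t/\eta}\;\xi_t,0,0\Big)+e_t.\end{aligned}$$
The sampling errors $e_t,e_t'$ vanish in Model A.

Call step $t$ *quiet* if $w_t-v_t\le4$, $w_t-15r_t\le-2$ and $w_t-30r_t\le-2$. At a quiet step, only the piece depending on $w$ alone can move $w$. Thus
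$$w_{t+1}=w_t+\tilde h_t\big(\beta p'(-w_t)-B\psi'(w_t)\big).\tag{4.6}$$
In Model A, $\tilde h_t=h_t$. In Model B, $\tilde h_t$ equals $h_t/q$ when that piece is selected and zero otherwise. In both models $\tilde h_t\le1$ for $t\ge t_0$.

**Lemma 11.** *Let $\delta=1/100$. For large $M_0$, with probability at least $1-\pi_0$, all $s\le t\le T$ satisfy*
$$\Big\|\sum_{k=s}^te_k\Big\|_\infty\le\delta\Big(1+\sum_{k=s}^th_k\Big),\qquad\Big|\sum_{k\le t}e_k'\Big|\le\frac12,\qquad\Big|\sum_{k\le t}(\tilde h_k-h_k)\Big|\le\frac R\ell.\tag{4.7}$$

*Proof.* Only Model B needs proof. All three sums are martingales. We have $\|e_k\|\le Ch_k\log^2(3T)$ and $h_k\le1/M$. By Azuma's inequality, the first bound fails for a given pair $s,t$ with probability at most $6\exp(-cM/\log^4(3T))$. Take a union bound over the pairs. The other two martingales have total variances at most $C\log^4(3T)/M^2$ and $R^2/(qM^2)$, so Doob's inequality applies. ∎

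### 4.3 Proofs for lower bounds

The following deterministic lemma, proved in Appendix A, says that small errors cannot defeat a forward force.

**Lemma 12.** *Let $y_{k+1}=y_k+h_kF_k+e_k$ for $s\le k<t$. Assume that $0\le h_k\le1$, $h_k|F_k|\le\delta$, and the real numbers $e_k$ obey the first bound in (4.7). Suppose $F_k\ge1$ whenever $y_k\in[y_-,y_+]$, where $y_+\ge y_-+1$. If $y_s\ge y_-+\delta$, then*
$$y_t\ge\min\Big\{y_+-4\delta,\ \ y_s-\delta+(1-\delta)\sum_{k=s}^{t-1}h_k\Big\}.$$

For large $M_0$, its step size conditions hold for $\pm v$ and $w$ from time $t_0$ onward. In Model B they hold from time $1$.

**Proposition 13.** *Under (4.4), in either model, $\hat A_{T+1}\ge cR^2/S_{t_0,T}$ with probability at least $\pi_0$.*

*Proof.* We work on the events of Lemmas 8 and 11, which hold together with probability at least $4\pi_0$.

*Step 1: waiting.* Let $t_2$ be the first time that $w_t\ge\frac12$. We prove by induction on $t\le T+1$ that:

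- (i) $|r_t-X_t|\le1$;
- (ii) $|v_t|\le\frac52$ if $t\le t_2$;
- (iii) step $t$ is quiet if $t<t_2$.

Assume these statements before time $t$. Below $-2$, the speed in (4.6) is exactly $\beta$. By (4.7) and $\Delta/4\ge R/\ell$,
$$w_s\le-2-\beta S_{s,t_0-1}/\tau\qquad\text{for }s\le\min\{t,t_0\}.\tag{4.8}$$
Hence $G=1$ at all earlier steps that precede $t_0$. When $|r|\le\bar r$ we have $|\partial_rU|\le CG$. The accumulated drift of $r$ is therefore at most
$$\frac{Cg\ell}{d^2}\big(S_{1,t_0-1}+NS_{t_0,T}\big)\le C\Big(\frac1M+c_1\Big)\le\frac12.$$
Together with (4.7), this proves (i).

At quiet steps with $|v|\le3$ we have $\partial_vU=P'(v)$. In Model A, $v$ therefore stays at $0$. In Model B, apply Lemma 12 to $v$ and $-v$ on $[-3,-2]$. This proves (ii).

If $t_*<t<t_2$, then $r_t\ge1$, and (iii) follows from (ii). If $t\le t_*$, then (4.4) gives
$$S_{t,t_0-1}\ge\tfrac12c_0S_{1,T}-1\ge\tfrac14c_0S_{1,T}.$$
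Since $\beta/\tau\ge\sigma/(\ell S_{1,T})$, inequality (4.8) yields $w_t\le-2-\sigma c_0/(4\ell)\le-2-30\bar r$. This proves (iii).

In particular, $1\le r_t\le\bar r$ for all $t\ge t_0$, and hence $a(r_t)\ge1$.

*Step 2: starting the ratchet.* Before $t_2$, the speed of $y=w+2$ in (4.6) is at least $\beta$. When $y\ge0$ it is also at least $\min\{y^2,1\}$. Measure time by $\tilde h_t$. Then $y$ reaches $\sqrt\beta$ by time $\Theta+\beta^{-1/2}+1$. From a level $y$, it doubles or reaches $\frac52$ within time $C/y$. Summing these times and using (4.5) and (4.7), we find that $t_2$ occurs within duration $\Delta/4+CR/\ell$ of $t_0$.

For $w\in[0,12]$ and $r\ge1$ we have $-\partial_wU\ge4B-B\ge1$. By Lemma 12, after a further duration $13$, we have $w\ge11$ at all remaining times. Meanwhile $v\ge-3$, by Lemma 12 on $[-3,-2]$.

When $w\ge11$ and $v\in[-4,5]$, the choice of $B$ gives $-\partial_vU\ge1$. So $v$ reaches $\frac92$ within a further duration $10$. For large $\Gamma$, all this happens within duration $\Delta/2$ of $t_0$.

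*Step 3: the switches.* From the second half of $[t_0,t_1]$, measured by duration, take $n\ge\Delta/(4\Lambda)$ consecutive blocks. Each has duration in $[\Lambda,\Lambda+1]$, where $\Lambda\ge40$. Call a block *near* if $|u|\le\Lambda$ at its start, and *far* otherwise. Let $Z_i$ be the largest absolute sum of the terms $\sqrt{h_t\eta_t/\eta}\,\xi_t$ over a subinterval of block $i$. Doob's inequality gives $\mathbb EZ_i\le C\sqrt\Lambda$.

Everywhere $|\partial_uU|\le C$. For $|u|\ge2$ we have $|\zeta'(u)|\le C/N$, so $\operatorname{sgn}(u)\,\partial_uU\ge\frac34$. A single step moves $u$ by less than $1$. Considering the last visit to $[-2,2]$ in the block, if there is one, gives
$$|u_{\rm end}|\le\max\{|u_{\rm start}|-\Lambda/2,\ 3\}+Z_i+1.$$
Let $u_*$ be the value at the start of the first block. Summing over the blocks,
$$\frac\Lambda2\,\#\{\text{far blocks}\}\le|u_*|+4n+\sum_iZ_i.$$
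For large $\Lambda$, Markov's inequality gives $\sum_iZ_i\le(\Lambda/4-5)n$, except with probability at most $\pi_0$. By (4.1), $\mathbb Eu_*^2\le R^2/\ell^2$. So for large $\Gamma$ we have $|u_*|\le n$, except with probability at most $\pi_0$. Outside these two events, at least $n/2$ blocks are near.

During the first $19$ units of a block, drift and sampling errors move $u$ by at most a constant $C_1$. Put $Q=\Lambda+C_1+1$. Let $E_i$ be the event that the noise displacement of $u$ within block $i$ is below $-Q$ during the elapsed times $[1,6]$, and lies in $(Q,2Q)$ during $[13,18]$.

The noise increments are independent, centered, and bounded by $2/\sqrt M$. Their variances lie between $\sigma^2h_t$ and $2\sigma^2h_t$. Measured by accumulated variance, the two time intervals therefore lie in the disjoint intervals $\sigma^2[1,12]$ and $\sigma^2[13,36]$. On these intervals the stated constraints define an open set of paths with positive Wiener measure. The invariance principle for triangular arrays gives a constant $\pi_1>0$ such that $\Pr(E_i)\ge\pi_1$ for all sufficiently large $M$, uniformly in the schedule.

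The event $E_i$ is independent of the past. Hence the martingale
$$\sum_i\mathbb I_{\{i\text{ near}\}}\big(\mathbb I_{E_i}-\Pr(E_i)\big)$$
has variance at most $n$. For large $\Gamma$, it is at least $-\pi_1n/4$, except with probability at most $\pi_0$. Then at least $\pi_1n/4\ge N$ near blocks satisfy $E_i$. Call these blocks *successful*.

A successful block contains a stretch with $u\le0$ and a stretch with $1\le u\le3Q\le2N$, each of duration at least $3$. On these stretches $\zeta(u)=0$ and $\zeta(u)=1$, respectively.

*Step 4: climbing.* For $v\in[4,N]$,
$$-\partial_vU\ge-1-a(r)\big[1+\zeta(u)W'(v)+(1-\zeta(u))W'(v+2)\big].$$
On each interval $I_j=[2j,2j+1]\subset[4,N]$, both derivatives of $W$ equal $-3$. So the force there is at least $1$, whatever the value of $u$. Say that $v$ *reaches* $I_j$ when $v\ge2j+\frac12$. By Lemma 12, $v$ then stays at or above $2j+\frac12-\delta$ through time $T+1$. By Step 2, it reaches $I_2$ before the first block.

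Suppose $2j+3\le N$. For even $j$, the force is at least $1$ throughout $[2j,2j+3]$ when $\zeta=1$. For odd $j$, the same holds when $\zeta=0$. By Lemma 12, each successful block therefore takes $v$ to the next interval, until it reaches the last one. Thus $v_{T+1}\ge N-2$, and Lemma 9 gives
$$\hat A_{T+1}\ge g\ell\,P(N-2)\ge\frac{g\ell N}2\ge\frac{cR^2}{S_{t_0,T}}.$$
Step 3 excluded three events of probability at most $\pi_0$ each, which leaves probability at least $\pi_0$. ∎

When (4.4) is unavailable, a one-dimensional example suffices.

**Proposition 14.** *In either model, and without assuming $S_{1,T}\ge1$, there is a problem with the same bounds on the loss and on $f_H$ for which $\hat A_{T+1}\ge cR^2/\max\{1,S_{1,T}\}$ with probability at least $\pi_0$.*

*Proof.* Use only the first coordinate, with $f_H=-\sigma$ and $f-f_H=dr$. Let $\mathcal E=\epsilon dP(r)$, where $\epsilon=c_2d/\max\{1,S_{1,T}\}$. Add the noise $\xi_t$ as before. In Model B, sample $\mathcal E/q$ with probability $q$. Since $d\le\max\{1,S_{1,T}\}$, the first two derivatives of $\mathcal E$ are at most $Cc_2$ in absolute value. For small $c_2$ the required bounds hold, and $|r_{T+1}-X_{T+1}|\le1$ surely. On the event $X_{T+1}\ge3$ we get $\hat A_{T+1}\ge\epsilon d/2$. ∎

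*Proof of Theorems 2 and 5.* It suffices to obtain $\hat A_{T+1}\ge c\Psi_T/M$ with probability at least $\pi_0$. Put
$$S_*=\frac{2R^2}{\Psi_T},\qquad D=\frac{4\Gamma M}{1-2^{-\gamma}}.$$
If $S_{1,T}\le2DS_*/c_0$, use Proposition 14.

Otherwise consider the indices with $S_*\le S_{t,T}\le DS_*$. By (2.1), every index with $S_{t,T}\ge S_*$ has $\eta_t\ge\eta_*:=(R/S_*)^{1/\gamma}$. In particular $S_*\ge1$. The steps under consideration thus have sum at least $(D-1)S_*-1\ge DS_*/2$.

Split these indices according to the conditions $2^j\eta_*\le\eta_t<2^{j+1}\eta_*$, for $j\ge0$. By monotonicity, each class is an interval. Some class has step sum at least
$$(1-2^{-\gamma})2^{-j\gamma}DS_*/2=2\Gamma MR\,(2^j\eta_*)^{-\gamma}.$$
It satisfies (4.4) with $\eta=2^j\eta_*$. Proposition 13 now gives the bound $cR^2/(DS_*)\ge c'\Psi_T/M$. ∎

### 4.4 Proofs for convergence conditions and rates

*Proof of Corollary 3.* (a) Condition (2.2) implies $\eta_t\to0$, $\eta_t^\gamma R_t\to0$ and $R_T^2=o(S_{1,T})$. Fix $\epsilon\in(0,1)$. For large $T$, let $t$ be the largest index with $S_{t,T}\ge R_T^2/\epsilon$. Then $S_{t,T}\le2R_T^2/\epsilon$, and $t\to\infty$ with $T$.

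Put $\eta=\max_{t\le k\le T}\eta_k$. We have $R_T^2-R_t^2\le\eta S_{t,T}=o(R_T^2)$, so $\eta^{2\gamma}R_T^2\to0$. Proposition 7 gives $A_{T+1}\le C\epsilon+o(1)$, uniformly over the problems.

(b) Proposition 14 shows that $\sum_t\eta_t=\infty$ is necessary. The second condition follows from Theorem 2, since $\Psi_T\ge R_T\eta_T^\gamma$.

(c) Choose $T_j$ with $S_{1,T_j}\ge1$ and $\Psi_{T_j}\ge j2^j$. Let $\Phi_j$ be the corresponding example from Theorem 2, and put $\epsilon_j^2=2^{-j}$. On $\bigoplus_{j\ge1}\mathbb R^4$, define
$$\Phi(f,\xi)=\sum_j\epsilon_j^2\big[\Phi_j(f^{(j)}/\epsilon_j,\xi)-\Phi_j(0,\xi)\big].$$
Star-convexity and the bounds on $\|f_H\|$ and $\|\nabla\Phi\|$ are preserved. So is condition (a), because Hölder's inequality gives
$$\sum_j\epsilon_j^{2-2\alpha}\|f^{(j)}-\tilde f^{(j)}\|^{2\alpha}\le\|f-\tilde f\|^{2\alpha}.$$
The rescaled block $f_t^{(j)}/\epsilon_j$ follows the $j$th example. Hence $A_{T_j+1}\ge c2^{-j}\Psi_{T_j}\ge cj$. ∎

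*Proof of Corollary 4.* Since $S_{t,T}\le T\eta_t$,
$$\Psi_T\ge\inf_{\eta>0}\{(T\eta)^{-1}+\eta^\gamma\}\ge T^{-\gamma/(1+\gamma)}=T^{-\alpha/(1+2\alpha)}.\tag{4.9}$$
The lower bound follows from Theorem 2, or from Proposition 14 if $S_{1,T}<1$. For the upper bound, apply Theorem 1 with $\eta_t=t^{-1/(1+\gamma)}/L$. ∎

*Proof of Corollary 6.* Model B with $\mu=2^{-j}$ gives examples with $A_{T+1}\ge c^{(j)}\Psi_T/\log^5(3T)$ and $\|f_H\|^2\le2^{-j}$. Choose $T_j\to\infty$ with $S_{1,T_j}\ge1$ and $c^{(j)}\log T_j\ge j$, and take the example for $T_j$.

On pairs $(j,x)$ with $j\in\mathbb N$ and $\|x\|\le1$, use the kernel $K((i,x),(j,x'))=\mathbb I_{\{i=j\}}\langle x,x'\rangle$. Draw $j$ with probability $2^{-j}$. Then draw a sample of the $j$th example conditioned on not being idle, and record $j$ in its label.

Each block of (1.1) has the law of its own example, and the excess risks add. Thus Assumption 1 holds and $A_{T_j+1}\log^6T_j/\Psi_{T_j}\to\infty$. The last two claims follow from (4.9) and Remark 1. ∎

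## A Some Additional Proofs

*Proof of Lemma 8.* We have $\mathbb EX_{T+1}^2=36$ and $\mathbb EX_{T+1}^4\le C$. Also, $X_{T+1}$ is symmetric about a positive number. The Paley–Zygmund inequality therefore gives $\Pr\{X_{T+1}\ge3\}\ge7\pi_0$ for a constant $\pi_0>0$.

By monotonicity, $\sum_{k=t_*}^T\eta_k^2\le c_0R^2$. Kolmogorov's inequality, applied backward from $T+1$, and Doob's inequality give
$$\Pr\Big\{\max_{t\ge t_*}|X_t-X_{T+1}|>1\Big\}\le36c_0,\qquad\Pr\Big\{\max_t|X_t|>\bar r-1\Big\}\le\frac{36}{(\bar r-1)^2}.$$
Choose $c_0$ and $\bar r$ so that both bounds are at most $\pi_0$. ∎

*Proof of Lemma 10.* For the Fourier transform of a finite complex measure, let $\|\cdot\|_*$ denote the total variation of that measure. This norm is submultiplicative and invariant under translations and dilations. It is finite for $a$, $W$ and their derivatives.

Suppose $\varphi\in C_c^\infty(\mathbb R)$ satisfies $\|\varphi\|_1\le CN$ and $\|\varphi'\|_1+\|\varphi''\|_1\le C$. Then $|\hat\varphi(\omega)|\le C\min\{N,|\omega|^{-1},\omega^{-2}\}$, so $\|\varphi\|_*\le C\log N$. This applies to $b/N$, $b'$ and $b''$, and to $\zeta$, $\nu$ and their first two derivatives.

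Regard $F_0=g\ell\,aG$ as a function of $f$. We have $N\ell\le d$ and, in Model B, $N\le\Delta\le T$. The product rule gives
$$\ell\|\partial_iF_0\|_*+\ell^2\|\partial_i^2F_0\|_*\le Cg\ell\log^2(3T),\qquad i=1,2,3.$$
Hence $F_0(f)=\int\cos(\langle\omega,f\rangle+\vartheta(\omega))\,\mathfrak m(d\omega)$ for a finite positive measure $\mathfrak m$ on $\{\omega_4=0\}$, and
$$Z:=\int\big(\ell\|\omega\|+\ell^2\|\omega\|^2\big)\,\mathfrak m(d\omega)\le Cg\ell\log^2(3T).$$
There is no atom at $0$, because $a$ is integrable. Draw $\omega$ with density $(\ell\|\omega\|+\ell^2\|\omega\|^2)/Z$ relative to $\mathfrak m$, and take the ridge function
$$f\mapsto\frac{Z\cos(\langle\omega,f\rangle+\vartheta(\omega))}{\ell\|\omega\|+\ell^2\|\omega\|^2}.$$
Its expectation is $F_0$. Its first two derivatives are bounded by $Z/\ell$ and $Z/\ell^2$, and $g/\ell=1/M$. ∎

*Proof of Lemma 12.* Use induction on $t$. The induction hypothesis gives $y_k\ge y_-$ for $s\le k<t$. If all these values are at most $y_+$, sum the recursion. Otherwise let $k<t$ be the last index with $y_k>y_+$. Then $y_{k+1}\ge y_+-3\delta$. All later forces are at least $1$, so the remaining steps lose at most $\delta$ in total. ∎
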